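\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sm}{\mathcal{O}_{\theta}}
\allowdisplaybreaks[4]

\begin{document}
\title{Attitude Synchronization on $\mathrm{SO}(3)$ from Angular Velocities Alone: Almost Global Tracking of a Sufficiently Exciting Leader over Rooted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that heterogeneous rigid bodies can synchronize their attitudes with a moving leader although no agent measures an attitude, absolute or relative. Each follower uses its own angular velocity, its angular velocity relative to its neighbors, and a distributed estimate of the leader's angular velocity. The graph is any fixed digraph rooted at the leader, with cycles allowed. The leader has bounded angular velocity and acceleration, and its angular velocity either is persistently exciting or has a uniform mean second moment of rank at least two. A torque that is affine in the measurements then synchronizes the network from almost all initial conditions, provided that its constant gains satisfy network-dependent lower bounds and that the estimates and the feedforward term are asymptotically exact. With gains that grow in time, almost global convergence holds with bounded torques and without knowledge of the graph, the inertias or a leader model. For leaders with almost periodic angular velocity the result is sharp: synchronization from angular velocities is possible if and only if the graph is rooted and the leader is neither at rest nor rotating about a fixed axis.
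\end{abstract}

\section{Introduction}

Two questions run through the literature on attitude synchronization: over which graphs can rigid bodies be synchronized, and what must they measure? Continuous time-invariant feedback cannot stabilize an attitude globally \cite{Bhat}, so the usual goal is convergence from all initial conditions outside a set of measure zero.

The standard design couples neighbors through the gradient of a potential of their relative attitude \cite{Bai,Sarlette}. It is almost globally convergent on undirected trees, where hybrid versions are global \cite{Bough}. Li, Feng and Tayebi \cite{Li} recently extended it to a time-varying leader by giving each follower an observer on $\SO$. Their analysis uses the fact that the graph, leader included, is a tree. Long cycles create stable twisted configurations for such couplings \cite{Markdahl}, and directed links can destroy almost global consensus even on spheres \cite{Sidorenko}.

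Several ways around these obstructions are known. On undirected graphs, the potential can be reshaped using information about the network \cite{Tron}. On directed graphs, the agents can exchange auxiliary Euclidean variables, which they transform between frames with their measured relative attitudes \cite{Sarlette,Thunberg}. With absolute attitude measurements, each follower can track a distributed estimate of the leader \cite{Cai}. As for sensing, attitudes can be replaced by measurements of external reference directions \cite{Lageman,BoughVec}, and the gyroscopes can then be removed as well \cite{Afshari}. All these schemes measure attitudes or reference directions.

Here those measurements are removed and only angular velocities are kept. The starting point is the use in \cite{Li} of both left- and right-invariant errors, together with a moving leader. The angular velocities of two bodies can agree in two ways: as physical vectors, $R_i\omega_i=R_0\omega_0$, or as body-frame coordinates, $\omega_i=\omega_0$. Each is a consensus problem in a vector space, where cycles do no harm. If both hold, then $R_0^{\top}R_i\omega_0=\omega_0$, and a change in the direction of $\omega_0$ forces $R_i=R_0$. We enforce the first agreement by strong relative damping and the second by a weaker gyroscopic torque. The contributions are the following.
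\begin{enumerate}
\item On every fixed rooted digraph, and for every leader satisfying the excitation condition of Assumption~\ref{asLeader}, this law achieves almost global synchronization for suitably large constant gains and asymptotically exact reference signals. Small errors in these signals give a proportional ultimate error. For the leader model of \cite{Li}, the result is almost global asymptotic stability (Theorem~\ref{thConst}).
\item Under the same assumptions, growing gains give almost global synchronization with bounded torques, with no knowledge of the graph, the inertias or a leader model (Theorem~\ref{thUniv}).
\item If the graph is not rooted, or if the leader rests or rotates about a fixed axis, every distributed controller based on angular velocities fails from almost all initial conditions (Theorem~\ref{thNec}). For almost periodic leaders this gives a necessary and sufficient condition (Corollary~\ref{coIff}).
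\end{enumerate}
We are not aware of an earlier almost global synchronization result that uses angular velocities only, even on trees.

Several ingredients are known. Relative angular velocity damping appears in \cite{Sarlette}, and our design can be read as letting the physical angular velocity play the part of the auxiliary variable used there. The gyroscopic torque is that of Foucault's gyrocompass. The use of one moving vector to determine an attitude is studied in \cite{Lageman,Trumpf}. The proof combines averaging and singular perturbation \cite{Khalil} with a cone argument. Robustness of almost global convergence near isolated unstable equilibria was established in \cite{Angeli}. Our critical points need not be isolated and our system has several time scales, so we give a direct proof.

Sections~\ref{secPre}--\ref{secLem} contain the notation, the problem and three lemmas. Sections~\ref{secConst} and~\ref{secUniv} treat constant and growing gains. Section~\ref{secNec} gives the necessary conditions, Section~\ref{secEx} an example, and Section~\ref{secCon} the conclusion. The proofs are in the appendices.

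\section{Preliminaries}\label{secPre}

\subsection{Notation}
The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices and tuples of matrices. The symbol $I$ denotes an identity matrix or the identity element of $\SO^N$. For $x,y\in\mathbb{R}^3$, the matrix $x^{\times}$ satisfies $x^{\times}y=x\times y$. For $B\in\mathbb{R}^{3\times3}$, the vector $\psi(B)$ is defined by $\psi(B)^{\times}=\frac12(B-B^{\top})$. We use the identities
\begin{equation}\label{ident}
\begin{gathered}
2\psi(xy^{\top})=y\times x,\qquad \tr(x^{\times}B)=-2x^{\top}\psi(B),\\
2\psi(x^{\times}B)=(\tr(B)I-B)x.
\end{gathered}
\end{equation}
Vectors $x_i\in\mathbb{R}^3$ are stacked into $x\in\mathbb{R}^{3N}$, on which an $N\times N$ matrix acts through its Kronecker product with the $3\times3$ identity. For a tuple $Y=(Y_1,\ldots,Y_N)$, the expressions $x^{\times}Y$ and $\exp(x^{\times})Y$ are read componentwise. ``Almost all initial conditions'' refers to the product of Haar and Lebesgue measures on the states $(R_i,\omega_i)$ of the followers.

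\subsection{Graph Theory}
The followers are $1,\ldots,N$ and the leader is $0$. The constant weight $a_{ij}\geq0$ is positive exactly when follower $i$ receives information from agent $j\in\{0,\ldots,N\}$, and $a_{ii}=0$. Such a $j$ is a neighbor of $i$, and the graph then has an edge from $j$ to $i$. The graph is \emph{rooted} if every follower can be reached from $0$ along a directed path. The grounded Laplacian $L\in\mathbb{R}^{N\times N}$ has entries $L_{ii}=\sum_{j=0}^Na_{ij}$ and $L_{ij}=-a_{ij}$ for $i\neq j$.

\section{Problem Formulation}\label{secProb}

The followers have attitudes $R_i\in\SO$, body-frame angular velocities $\omega_i$ and inertia matrices $J_i=J_i^{\top}>0$, and obey
\begin{equation}\label{plant}
\dot R_i=R_i\omega_i^{\times},\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i .
\end{equation}
The leader obeys $\dot R_0=R_0\omega_0^{\times}$, and we write $\sigma_0=\dot\omega_0$. Follower $i$ measures $\omega_i$ and, for each neighbor $j$, the relative angular velocity in its own frame,
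\begin{equation}\label{meas}
y_{ij}=\omega_i-R_i^{\top}R_j\omega_j .
\end{equation}
This is the quantity to which a viscous damper between the two bodies responds. The matrix $R_i^{\top}R_j$ is not available, and no follower is told $R_0$.

A \emph{rate-based controller} assigns a finite-dimensional state $\chi_i$ to each follower. The torque $\tau_i$ and the derivative $\dot\chi_i$ are functions of $t$, $\chi_i$, $\omega_i$ and of $(\chi_j,\omega_j,y_{ij})$ for the neighbors $j$, where $\chi_0=(\omega_0,\sigma_0)$. These functions are continuous, and locally Lipschitz in the arguments other than $t$, locally uniformly in $t$. The synchronization error is
\[
\mathrm{err}(t)=\sum_{i=1}^N\big(\|R_i-R_0\|+\|\omega_i-\omega_0\|\big).
\]

\begin{assumption}\label{asGraph}
The graph is rooted.
\end{assumption}

\begin{assumption}\label{asLeader}
The signal $\omega_0$ is continuously differentiable, $\omega_0$ and $\sigma_0$ are bounded, and one of the following holds.
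\begin{enumerate}
\item[(a)] As $T\to\infty$, the average $\frac1T\int_t^{t+T}\omega_0\omega_0^{\top}\,ds$ converges, uniformly in $t\geq0$, to a constant matrix of rank at least two.
\item[(b)] There are $T_0,c_0>0$ with $\int_t^{t+T_0}\omega_0\omega_0^{\top}\,ds\geq c_0I$ for all $t\geq0$.
\end{enumerate}
\end{assumption}

Case (b) is persistent excitation. Case (a) covers every periodic or almost periodic $\omega_0$ that is not confined to a line through the origin. The leader of \cite{Li} is generated by
\begin{equation}\label{exo}
\dot\omega_0=\sigma_0,\qquad\dot\sigma_0=P\sigma_0,
\end{equation}
where each eigenvalue of $P\in\mathbb{R}^{3\times3}$ has negative real part or is simple, nonzero and imaginary. Up to an exponentially decaying term, $\omega_0=p_0+p_1\cos\nu t+p_2\sin\nu t$ with $\nu>0$. The limit in (a) is then $p_0p_0^{\top}+\frac12(p_1p_1^{\top}+p_2p_2^{\top})$, so (a) holds whenever $p_0,p_1,p_2$ span at least a plane.

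\begin{problem}\label{prob}
Under Assumptions~\ref{asGraph} and~\ref{asLeader}, find a rate-based controller such that $\mathrm{err}(t)\to0$ for almost all initial conditions.
\end{problem}

\section{Useful Lemmas}\label{secLem}

\begin{lemma}\label{leD}
Under Assumption~\ref{asGraph}, $-L$ is Hurwitz. With $G=L^{-1}$, there is $D=\mathrm{diag}(d_1,\ldots,d_N)>0$ such that
\[
DL+L^{\top}D>0,\qquad DG+G^{\top}D>0 .
\]
\end{lemma}

The next lemma puts the two cases of Assumption~\ref{asLeader} in a common form. If both cases hold, either may be chosen.

\begin{lemma}\label{leH}
Let Assumption~\ref{asLeader} hold. In case (a), set $h=\omega_0$. In case (b), set $h=\Xi\omega_0$, where $\dot\Xi=I-\Xi\omega_0\omega_0^{\top}$ and $\Xi(0)=0$. Then $h$ is bounded, and
\[
A_T(t):=\frac1T\int_t^{t+T}h\omega_0^{\top}\,ds\to A\quad\text{as }T\to\infty,
\]
uniformly in $t\geq0$, where $A=A^{\top}\geq0$ has rank at least two.
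\end{lemma}

For $B\in\mathbb{R}^{3\times3}$ and a tuple $Y$ of $3\times3$ matrices, define $g_B(Y)\in\mathbb{R}^{3N}$ by
\begin{equation}\label{gB}
g_B(Y)_i=2\psi(Y_iB)-2Y_i\psi(B).
\end{equation}
This map is linear in $B$ and in $Y$, and $g_B(I)=0$. Write $g=g_A$, so that $g(Y)_i=2\psi(Y_iA)$. On $\SO^N$, let
\[
V(Y)=\sum_{i=1}^Nd_i\tr\big(A(I-Y_i)\big),
\]
and let $H(Y)$ be the symmetric block diagonal matrix with blocks $\tr(Y_iA)I-\frac12(Y_iA+AY_i^{\top})$. By \eqref{ident}, $\dot V=g(Y)^{\top}Dx$ along $\dot Y=x^{\times}Y$. Let $\mathcal{C}=\{Y\in\SO^N\mid g(Y)=0\}$ and $\mathcal{C}^u=\mathcal{C}\setminus\{I\}$. The critical points of the trace potential are well known \cite{Mayhew}. We need the following version, which allows $A$ to be singular or to have repeated eigenvalues.

\begin{lemma}\label{leV}
There are $c,C>0$ such that the following statements hold.
\begin{enumerate}
\item The set $V(\mathcal{C})$ is finite, and $\dist(I,\mathcal{C}^u)=\sqrt8$.
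\item If $\|Y-I\|\leq1$, then $V(Y)$ and $\|g(Y)\|^2$ lie between $c\|Y-I\|^2$ and $C\|Y-I\|^2$.
\item If $\dist(Y,\mathcal{C}^u)\leq\rho\leq1$ and $H=H(Y)$, then $\|g(Y)\|\leq C\rho$ and, for all $x\in\mathbb{R}^{3N}$,
\begin{align}
\|g(x^{\times}Y)-Hx\|&\leq C\rho\|x\|,\label{H1}\\
|x^{\top}DHx|&\leq C\|Hx\|^2+C\rho\|x\|^2.\label{H2}
\end{align}
Moreover, $x_*^{\top}DHx_*\leq-c+C\rho$ for some unit vector $x_*$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{leD}--\ref{leV}]
See Appendix~\ref{apLem}.
\end{proof}

\section{Rate-based Synchronization with Constant Gains}\label{secConst}

\subsection{Distributed control design}
Follower $i$ applies the torque
\begin{equation}\label{law}
\tau_i=u_i+\gamma\,h_i\times(\omega_i-\hat\omega_i)-k\sum_{j=0}^Na_{ij}y_{ij},
\end{equation}
with gains $\gamma,k>0$. The signals $\hat\omega_i$, $h_i$ and $u_i$ are continuous functions of time that do not depend on the states of the bodies. They approximate $\omega_0$, $h$ and
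\[
u_i^*=J_i\sigma_0+\omega_0\times J_i\omega_0,
\]
respectively. Their mismatch is
\begin{equation}\label{eta}
\eta=\sum_{i=1}^N\Big(\|\hat\omega_i-\omega_0\|+\|h_i-h\|+\frac{\|u_i-u_i^*\|}{\gamma}\Big).
\end{equation}
In case (a) one takes $h_i=\hat\omega_i$, and the middle term of \eqref{law} is simply $\gamma\hat\omega_i\times\omega_i$.

For the leader \eqref{exo}, the signals can be generated by a standard linear distributed observer \cite{Su}:
\begin{equation}\label{obs}
\begin{aligned}
\dot{\hat\omega}_i&=\hat\sigma_i-\textstyle\sum_{j=0}^Na_{ij}(\hat\omega_i-\hat\omega_j),\\
\dot{\hat\sigma}_i&=P\hat\sigma_i-\textstyle\sum_{j=0}^Na_{ij}(\hat\sigma_i-\hat\sigma_j),\\
h_i&=\hat\omega_i,\qquad u_i=J_i\hat\sigma_i+\hat\omega_i\times J_i\hat\omega_i,
\end{aligned}
\end{equation}
where $\hat\omega_0=\omega_0$ and $\hat\sigma_0=\sigma_0$. This observer contains no attitude estimate.

\subsection{Error dynamics}
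We express the errors in the leader's frame:
\[
E_i=R_0^{\top}R_i,\qquad v_i=E_i\omega_i-\omega_0,\qquad M_i=E_iJ_iE_i^{\top}.
\]
Then $\dot E_i=v_i^{\times}E_i$, $\dot M_i=v_i^{\times}M_i-M_iv_i^{\times}$ and $E_iy_{ij}=v_i-v_j$, with $v_0=0$. The angular momentum $m_i=M_i(\omega_0+v_i)$ satisfies $\dot m_i=-\omega_0\times m_i+E_i\tau_i$. Subtracting the derivative of $M_i\omega_0$ and using \eqref{law} gives
\begin{equation}\label{errsys}
\dot E=v^{\times}E,\qquad\frac{d}{dt}(Mv)=-kLv+\gamma f+\gamma Sv .
\end{equation}
Here $M$ and $S$ are block diagonal, and
\begin{align*}
f_i={}&(E_ih_i)\times\omega_0-E_i(h_i\times\hat\omega_i)\\
&+\gamma^{-1}\big(E_iu_i-M_i\sigma_0-\omega_0\times M_i\omega_0\big),\\
S_i={}&(E_ih_i)^{\times}+\gamma^{-1}\big((M_i\omega_0)^{\times}-\omega_0^{\times}M_i-M_i\omega_0^{\times}\big).
\end{align*}
Each $S_i$ is skew-symmetric. We set
\[
\mu=\gamma/k,\qquad z=v/\mu,\qquad\varepsilon=\|E-I\|+\|z\|.
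\]

The idea of the design, made rigorous in Appendix~\ref{apMain}, is as follows. For $k\gg\gamma\gg1$ and $\eta$ small, $v$ settles near $\mu Gf$, and the time average of $f$ is close to $-g(E)$. The slow motion is therefore close to
\begin{equation}\label{reduced}
\dot E=-\mu\big(Gg(E)\big)^{\times}E .
\end{equation}
The component $g(E)_i$ involves only the error between follower $i$ and the leader, however far apart they are in the graph. The graph enters only through the invertible matrix $G$. Thus \eqref{reduced} has the equilibria of $N$ independent followers that all see the leader, and cycles add none.

\subsection{Stability analysis}
The following proposition allows time-varying gains, so that it also serves Section~\ref{secUniv}.

\begin{proposition}\label{prMain}
Under Assumptions~\ref{asGraph} and~\ref{asLeader}, there are $\theta,\lambda,\varepsilon_0\in(0,1)$ and $T,C_0\geq1$, depending only on the weights, the inertias and $\omega_0$, with the following property. Let $\gamma,k$ be positive $C^1$ functions with $\int_0^{\infty}\mu\,dt=\infty$, and suppose that for all $t\geq t_0$,
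\begin{equation}\label{cond}
\frac1\gamma\leq\theta,\quad\mu\leq\frac{\theta}{T},\quad\frac{|\dot\gamma|}{\gamma}+\frac{|\dot k|}{k}\leq\mu,\quad\eta\leq\theta .
\end{equation}
Then all solutions of \eqref{plant}, \eqref{law} exist for all $t\geq0$. For $t_1\geq t_0$, consider the statement that
\begin{equation}\label{est}
\varepsilon(t)\leq C_0\Big(1+\frac{\varepsilon(t_1)}{\bar\eta(t_1)}\Big)\bar\eta(t),\qquad t\geq t_1,
\end{equation}
for every positive $C^1$ function $\bar\eta$ satisfying $\bar\eta\geq\eta$ and $\dot{\bar\eta}\geq-\lambda\mu\bar\eta$ on $[t_1,\infty)$.
\begin{enumerate}
\item This statement holds whenever $\varepsilon(t_1)\leq\varepsilon_0$.
\item For almost all initial conditions, it holds for all sufficiently large $t_1$, and $\varepsilon(t_1)\leq C_0$ for these $t_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{apMain}.
\end{proof}

\begin{theorem}\label{thConst}
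Consider \eqref{plant} with the torque \eqref{law}, under Assumptions~\ref{asGraph} and~\ref{asLeader}. There are $\gamma_*,\eta_*,C_*>0$, depending only on the weights, the inertias and $\omega_0$, such that the following statements hold for all constant gains with $\gamma\geq\gamma_*$ and $k\geq\gamma_*\gamma$.
\begin{enumerate}
\item If $\limsup_{t\to\infty}\eta<\eta_*$, then for almost all initial conditions
\[
\limsup_{t\to\infty}\mathrm{err}(t)\leq C_*\limsup_{t\to\infty}\eta(t).
\]
In particular, $\eta\to0$ gives almost global synchronization.
\item Suppose that the leader is generated by \eqref{exo} and satisfies case (a), and that \eqref{obs} is used. Then the motion $R_i=R_0$, $\omega_i=\hat\omega_i=\omega_0$, $\hat\sigma_i=\sigma_0$ is locally exponentially stable. For every initial state of \eqref{obs}, it attracts almost all initial conditions.
\end{enumerate}
\end{theorem}

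\begin{proof}
See Appendix~\ref{apThm}.
\end{proof}

\begin{remark}
In case (a), the law can be realized without sensors if the maneuver $\omega_0(t)$ is planned in advance, the leader's motion is imposed, and the weights between followers are symmetric. The last term of \eqref{law} is then produced by viscous dampers. Internal wheels with prescribed relative momentum $\gamma\omega_0(t)$ exert the torque $\gamma\omega_0\times\omega_i-\gamma\sigma_0$. Adding the open-loop torque $u_i^*+\gamma\sigma_0$ gives \eqref{law} with $\eta=0$. Each follower is then a gyrocompass, and the leader's rotation, passed on by the dampers, takes the place of the Earth's.
\end{remark}

\section{Rate-based Synchronization with Graph-independent Gains}\label{secUniv}

The bounds on the gains in Theorem~\ref{thConst} depend on the network, and \eqref{obs} uses $J_i$ and $P$. Growing gains remove all of this knowledge. Fix $0<\alpha_1<\alpha_2<1+\alpha_1$ and let
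\begin{equation}\label{univ}
\begin{gathered}
\gamma=(1+t)^{\alpha_1},\qquad k=(1+t)^{\alpha_2},\\
\dot{\hat\omega}_i=-k\textstyle\sum_{j=0}^Na_{ij}(\hat\omega_i-\hat\omega_j),\qquad\hat\omega_0=\omega_0 .
\end{gathered}
\end{equation}
In case (a), let $h_i=\hat\omega_i$. In case (b), let
\begin{equation}\label{filter}
h_i=\Xi_i\hat\omega_i,\qquad\dot\Xi_i=I-\Xi_i\hat\omega_i\hat\omega_i^{\top}.
\end{equation}

\begin{theorem}\label{thUniv}
Let Assumptions~\ref{asGraph} and~\ref{asLeader} hold. Consider \eqref{plant}, \eqref{law} and \eqref{univ}, with $h_i$ as above. Let $u_i$ be any bounded continuous function of time, such as zero or an unknown disturbance. For every initial state of the estimators and almost all initial conditions,
\begin{enumerate}
\item $\mathrm{err}(t)=O(t^{-\alpha_1})$ as $t\to\infty$;
\item the torques $\tau_i$ are bounded on $[0,\infty)$.
\end{enumerate}
\end{theorem}

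\begin{proof}
See Appendix~\ref{apThm}.
\end{proof}

In case (a), Problem~\ref{prob} is thus solved for all rooted digraphs and all inertias by \eqref{univ} and the single law
\begin{equation}\label{simple}
\tau_i=\gamma\,\hat\omega_i\times\omega_i-k\sum_{j=0}^Na_{ij}y_{ij}.
\end{equation}

\section{Necessary Conditions}\label{secNec}

\begin{theorem}\label{thNec}
Suppose that the graph is not rooted, or that $\omega_0(t)$ lies on one line through the origin for all $t\geq0$. Fix any rate-based controller and its initial state. Then the initial conditions for which $R_i-R_0\to0$ for all $i$ form a set of measure zero.
\end{theorem}

\begin{corollary}\label{coIff}
Let $\omega_0$ be almost periodic, with a bounded continuous derivative. The following statements are equivalent.
\begin{enumerate}
\item Some rate-based controller, from some initial controller state, synchronizes a set of initial conditions of positive measure.
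\item The graph is rooted, and $\omega_0$ is not confined to a line through the origin.
\item The controller \eqref{univ}, \eqref{simple} synchronizes almost all initial conditions.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thNec} and Corollary~\ref{coIff}]
See Appendix~\ref{apNec}.
\end{proof}

\section{An Example}\label{secEx}

Let the followers form an undirected path with unit weights, and let both end agents be neighbors of the leader. The graph including the leader is a ring with $N+1$ edges. Let $\omega_0=[\cos t\ \ \sin t\ \ 1]^{\top}$. This is generated by \eqref{exo} with $P=\mathbf{e}_3^{\times}-\mathbf{e}_3\mathbf{e}_3^{\top}$, where $\mathbf{e}_3=[0\ 0\ 1]^{\top}$. Case (a) holds with $A=\mathrm{diag}(\frac12,\frac12,1)$, so Theorems~\ref{thConst} and~\ref{thUniv} apply for every $N$.

For comparison, take the attitude observer of \cite{Li} on this ring, with fixed scalar gains and the same matrix $A^{\circ}>0$ on all edges. Let $\tilde\omega$ and $\tilde\sigma$ be its velocity and acceleration errors. Its energy
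\[
\mathcal{V}=\frac{k_R}{2}\sum_{\text{edges }\{i,j\}}\tr\big(A^{\circ}(I-\hat R_i\hat R_j^{\top})\big)+\frac12\|\tilde\omega\|^2,
\]
where $\hat R_0=R_0$ and $k_R$ is the attitude gain, satisfies $\dot{\mathcal{V}}\leq\tilde\omega^{\top}\tilde\sigma$. The error $\tilde\sigma$ obeys a Hurwitz linear equation, and $\sqrt{\mathcal{V}(t)}\leq\sqrt{\mathcal{V}(0)}+\int_0^{\infty}\|\tilde\sigma\|\,dt$.

At $\hat R_i=\exp\big(\frac{2\pi i}{N+1}\mathbf{e}_3^{\times}\big)R_0$ with $\tilde\omega=\tilde\sigma=0$, the energy is $O(1/N)$. For large $N$ and all nearby initial states, the relative angles on the edges therefore stay below $\pi/2$. The geodesic polygon through $\hat R_0,\ldots,\hat R_N$ then remains noncontractible, so the estimates do not all converge to $R_0$. This is the homotopy argument of \cite{Markdahl}. On this ring the attitude coupling fails on an open set of initial states, while the rate-based law succeeds almost globally.

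\section{Conclusion}\label{secCon}

When the leader's motion satisfies Assumption~\ref{asLeader}, angular velocities suffice for almost global attitude synchronization on every fixed rooted digraph. Strong relative damping carries the leader's angular velocity vector to every follower, and a gyroscopic torque turns it into an attitude correction. The graph then acts through its inverse Laplacian on a potential that has no edge terms, which is why cycles cause no multistability.

The results have limits. The constant gains depend on the network and the leader, and we give no formula for their threshold. The graph-independent gains are unbounded, and would amplify measurement noise. The characterization is exact for almost periodic leaders, but some other leaders are covered by neither Assumption~\ref{asLeader} nor Theorem~\ref{thNec}. Switching graphs and delays are not treated.

\appendices

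\section{Proof of Lemmas~\ref{leD}--\ref{leV}}\label{apLem}

\emph{Lemma~\ref{leD}.} The matrix $L$ is diagonally dominant with nonpositive off-diagonal entries. By rootedness, each row is linked through nonzero entries to a strictly dominant row, so $L$ is nonsingular \cite{Shiva}. By Gershgorin's theorem its eigenvalues have positive real parts, that is, $L$ is a nonsingular M-matrix. Every such matrix admits a positive diagonal $D$ with $DL+L^{\top}D>0$ \cite[Ch.~6, Thm.~2.3]{Berman}. Finally, $DG+G^{\top}D=G^{\top}(L^{\top}D+DL)G$.

\emph{Lemma~\ref{leH}.} Case (a) is the assumption itself. In case (b), $\dot x=-\omega_0\omega_0^{\top}x$ is uniformly exponentially stable because $\omega_0$ is bounded and persistently exciting \cite{Anderson}. The transposed rows of $\Xi$ solve this equation with a constant input, so $\Xi$ and $h$ are bounded. Since $h\omega_0^{\top}=I-\dot\Xi$, we have $A_T(t)=I-(\Xi(t+T)-\Xi(t))/T$, and $A=I$.

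\emph{Lemma~\ref{leV}.} The matrix $\bar A=\tr(A)I-A$ is positive definite because $A\geq0$ has rank at least two. Write $Y_i=I+2q_0q^{\times}+2(q^{\times})^2$ with $q_0^2+\|q\|^2=1$. Then $\|Y_i-I\|^2=8\|q\|^2$, and \eqref{ident} gives
\[
\tr(A(I-Y_i))=2q^{\top}\bar Aq,\qquad g(Y)_i=2q_0\bar Aq+2q\times\bar Aq .
\]
The two terms of $g(Y)_i$ are orthogonal. This proves item 2. It also shows that $g(Y)_i=0$ exactly when $Y_i=I$, or $Y_i=2qq^{\top}-I$ with $q$ a unit eigenvector of $A$. Item 1 follows.

Let $Y\in\mathcal{C}^u$. Each $Y_iA$ is symmetric, so $g(x^{\times}Y)=Hx$ by \eqref{ident}. The eigenvalues of $Y_iA$ are those of $A$ up to sign. Hence the eigenvalues of $H$ lie in a finite set independent of $Y$, and $|x^{\top}DHx|\leq C\|Hx\|^2$. For an index with $Y_i=2qq^{\top}-I$, the corresponding block $H_i$ satisfies $q^{\top}H_iq=-q^{\top}\bar Aq$. This proves item 3 for $\rho=0$. The general case follows by comparison with a nearest point of $\mathcal{C}^u$, since $g$ and $H$ are linear in $Y$.

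\section{Proof of Proposition~\ref{prMain}}\label{apMain}

Throughout, $c$ and $C$ denote positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, depend only on the weights, the inertias and $\omega_0$. In particular, they do not depend on $\theta$, on $T$, on the gains, or on the parameters $\delta,r,\rho$ introduced below. We reduce $\theta$ finitely many times. Given $\theta$, Lemma~\ref{leH} provides $T\geq1$ with $\|A_T(t)-A\|\leq\theta$ for all $t$.

Since $v_i^{\top}\dot M_iv_i=0$ and $S_i$ is skew-symmetric, \eqref{errsys} and Lemma~\ref{leD} give
\[
\frac{d}{dt}\Big(\frac12v^{\top}DMv\Big)\leq\gamma v^{\top}Df .
\]
On bounded time intervals, $f$ is bounded uniformly in $E$. Hence all solutions exist for all $t\geq0$. From now on $t\geq t_0$. By \eqref{cond},
\begin{equation}\label{gains}
k\geq1,\qquad|\dot\mu|\leq\mu^2,\qquad\Big|\frac{d}{dt}\frac{\mu}{k}\Big|\leq2\theta\mu .
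\end{equation}

\subsection{A bound on the velocities}
In terms of $z$, the system \eqref{errsys} reads
\begin{equation}\label{fast}
\dot E=\mu z^{\times}E,\qquad\frac{d}{dt}(Mz)=k(-Lz+f+\Lambda z),
\end{equation}
where $\Lambda=\mu S-\frac{\dot\mu}{k\mu}M$. The norm of $\Lambda$ and its Lipschitz constant in $E$ are at most $C\theta$. Since $\gamma^{-1}\|u_i\|\leq\eta+C/\gamma$, the function $f$ has Lipschitz constant at most $C$ in $E$. At $E=I$ we have $\|f\|\leq C\eta$.

Let $K=\frac12z^{\top}DMz$. For small $\theta$, Lemma~\ref{leD} and Young's inequality give
\begin{equation}\label{K}
\dot K\leq-ckK+Ck\big(\|E-I\|^2+\eta^2\big).
\end{equation}
The last bracket is bounded. Hence there is a constant $K_0$, independent of $\theta$, such that $\Omega=\{(E,z)\mid K\leq K_0\}$ is forward invariant and is entered by every solution. On $\Omega$ we have $\varepsilon\leq C$.

\subsection{A normal form}
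Call a function $w(t,E,z)$ \emph{small} if, for each $t\geq t_0$, it has Lipschitz constant at most $C\theta$ on $\Omega$ and $\|w(t,I,0)\|\leq C\eta(t)$. Such a function satisfies
\begin{equation}\label{small}
\|w\|\leq C(\theta\varepsilon+\eta)\leq C\theta\quad\text{on }\Omega .
\end{equation}
We write $\sm$ for any small function. Sums of small functions are small. So is the product of a small function with a function whose norm and Lipschitz constant are at most $C$. So is $\varphi(\sm)$, for a fixed smooth $\varphi$ with $\varphi(0)=0$.

By \eqref{ident}, \eqref{gB} and \eqref{cond}, $f=-g_{h\omega_0^{\top}}(E)+\sm$. Define
\[
\Theta(t)=-\frac1T\int_t^{t+T}(t+T-s)\big(h(s)\omega_0(s)^{\top}-A\big)\,ds .
\]
Then $\|\Theta\|\leq CT$ and $\dot\Theta=h\omega_0^{\top}-A_T$. Since $g_{A_T-A}(E)$ is small,
\begin{equation}\label{fsplit}
f=-g(E)-g_{\dot\Theta}(E)+\sm .
\end{equation}

Introduce the corrected attitude errors
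\begin{equation}\label{Ydef}
Y=\exp(b^{\times})E,\qquad b=G\Big(\frac{\mu}{k}Mz+\mu g_{\Theta}(E)\Big).
\end{equation}
Since $\mu T\leq\theta$, the function $b$ is small, and it vanishes at $(I,0)$. The same is true of $Y-E$. In particular,
\begin{equation}\label{YE}
\|Y-E\|\leq C\theta\varepsilon .
\end{equation}
Along \eqref{fast},
\begin{align*}
L\dot b={}&\mu\big(-Lz+f+\Lambda z+g_{\dot\Theta}(E)\big)+\Big(\frac{d}{dt}\frac{\mu}{k}\Big)Mz\\
&+\dot\mu\,g_{\Theta}(E)+\mu^2g_{\Theta}(z^{\times}E).
\end{align*}
By \eqref{gains} and $\mu T\leq\theta$, each of the last three terms has the form $\mu\sm$. With \eqref{fsplit}, this gives
\[
\dot b=\mu\big(-z-Gg(E)+\sm\big).
\]

Let $\Gamma(b)=\int_0^1\exp(sb^{\times})\,ds$, componentwise. The derivative of $\exp(b^{\times})$ is $(\Gamma(b)\dot b)^{\times}\exp(b^{\times})$. Therefore
\[
\dot Y=\big(\Gamma(b)\dot b+\mu\exp(b^{\times})z\big)^{\times}Y .
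\]
The functions $\Gamma(b)-I$, $\exp(b^{\times})-I$ and $g(Y)-g(E)$ are small. Hence the terms in $z$ cancel up to a small function, and on $\Omega$
\begin{equation}\label{normal}
\dot Y=\mu\,\xi^{\times}Y,\qquad\xi=-Gg(Y)+w,\qquad w=\sm .
\end{equation}

\subsection{Solutions near the desired set}
Consider a solution in $\Omega$ while $\|Y-I\|\leq1$, and write $V=V(Y)$. By \eqref{YE} and Lemma~\ref{leV},
\[
\|E-I\|^2\leq C(V+\theta^2K),\qquad c\varepsilon^2\leq V+K\leq C\varepsilon^2 .
\]
For small $\theta$, Lemma~\ref{leD} and \eqref{K}, \eqref{small}, \eqref{normal} then give
\begin{align*}
\dot V&\leq\mu(-cV+C\theta K+C\eta^2),\\
\dot K&\leq k(-cK+CV+C\eta^2).
\end{align*}
Let $W=V+\beta\frac{\mu}{k}K$. Choose first $\beta>0$ and then $\theta$ small. Using \eqref{gains}, we find $\lambda\in(0,1)$, independent of $\theta$, with
\begin{equation}\label{WK}
\begin{aligned}
\dot W&\leq-4\lambda\mu W+C\mu\eta^2,\\
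\dot K&\leq-4\lambda kK+Ck(W+\eta^2).
\end{aligned}
\end{equation}

Suppose that the solution is in $\Omega$ at time $t_1$ and that $\|Y(t_1)-I\|\leq r_0$. By \eqref{WK}, $W\leq C(r_0^2+\theta)$ as long as $\|Y-I\|\leq1$. Fix $r_0\in(0,1)$ small, and take $\theta$ small. Then $\|Y-I\|<1$ for all $t\geq t_1$, so \eqref{WK} holds for all $t\geq t_1$.

Let $\bar\eta$ be as in the proposition and set $\ell=1+\varepsilon(t_1)/\bar\eta(t_1)$. Then
\[
\frac{d}{dt}\frac{W}{\bar\eta^2}\leq-2\lambda\mu\frac{W}{\bar\eta^2}+C\mu,
\]
so $W\leq C\ell^2\bar\eta^2$. Since $\mu\leq k$, we also have
\[
\frac{d}{dt}\frac{K}{\bar\eta^2}\leq-2\lambda k\frac{K}{\bar\eta^2}+Ck\ell^2,
\]
so $K\leq C\ell^2\bar\eta^2$. Thus \eqref{est} holds for every solution that is in $\Omega$ at time $t_1$ with $\|Y(t_1)-I\|\leq r_0$. By \eqref{YE}, this proves item 1 for small $\varepsilon_0$.

\subsection{Solutions that stay near the undesired set}
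Let $\delta>0$ be small, to be fixed in this step. Set
\[
r=\delta^3,\qquad\rho=\min\{r^2,r_0\},
\]
and require $\theta\leq r$. Fix $t_1\geq t_0$. Let $Z$ be the closed set of states $(E,z)\in\Omega$ at time $t_1$ whose solutions satisfy $\dist(Y,\mathcal{C}^u)\leq\rho$ for all $t\geq t_1$. We show that $Z$ has measure zero.

\emph{Difference of two solutions.} Take two solutions starting in $Z$, and mark the second by primes. Write
\[
Y'=\exp(x^{\times})Y,\qquad n=M'z'-Mz,\qquad H=H(Y),
\]
and consider times at which $\|x\|\leq r$. Let $\Delta=\|E'-E\|+\|z'-z\|$. Since $Y-E$ is small,
\begin{equation}\label{diff}
\begin{aligned}
E'-E&=Y'-Y+O(\theta\Delta),\\
z'-z&=M^{-1}n+O(\|E'-E\|).
\end{aligned}
\end{equation}
Hence $\Delta\leq C(\|x\|+\|n\|)$ and $\|E'-E\|\leq C(\|x\|+\theta\|n\|)$. By \eqref{H1} and the linearity of $g$,
\begin{equation}\label{gdiff}
g(Y')-g(Y)=Hx+O(r\|x\|).
\end{equation}

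By \eqref{normal}, $\dot x=\mu\Gamma(x)^{-1}(\xi'-\exp(x^{\times})\xi)$. Moreover, $\|\xi\|\leq C(\rho+\theta)\leq Cr$ and $\|w'-w\|\leq C\theta\Delta$. It follows that
\begin{equation}\label{xdot}
\dot x=-\mu GHx+O\big(\mu r(\|x\|+\|n\|)\big),\qquad\dot H=O(\mu r).
\end{equation}
From \eqref{fast} and \eqref{diff},
\[
\dot n=k\big(-LM^{-1}n+O(\|x\|+\theta\|n\|)\big).
\]
Let $K_1=\frac12n^{\top}DM^{-1}n$. The derivative of $M^{-1}$ is $O(\mu)$, and $\mu\leq\theta k$. Lemma~\ref{leD} therefore gives
\begin{equation}\label{K1}
\dot K_1\leq k\big(-c\|n\|^2+C\|x\|^2\big).
\end{equation}

\emph{An expanding cone.} Define
\[
\Phi=-x^{\top}DHx-\delta\|x\|^2-\delta^2\frac{\mu}{k}K_1 .
\]
By \eqref{xdot}, the derivative of the first term is $2\mu(Hx)^{\top}DG(Hx)$, up to $O(\mu r(\|x\|^2+\|n\|^2))$. By Lemma~\ref{leD}, this leading part is at least $c\mu\|Hx\|^2$. The second term contributes $O(\mu\delta\|x\|\|Hx\|)$, up to an error of the same kind. Young's inequality, \eqref{gains} and \eqref{K1} now give
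\begin{equation}\label{Phidot}
\frac{\dot\Phi}{\mu}\geq c\|Hx\|^2-C(\delta^2+r)\|x\|^2+(c\delta^2-Cr)\|n\|^2 .
\end{equation}
If $\Phi>0$, then $\delta\|x\|^2\leq-x^{\top}DHx$. For small $\delta$, \eqref{H2} then yields
\begin{equation}\label{Hx}
\|Hx\|^2\geq c\delta\|x\|^2 .
\end{equation}
Since $r=\delta^3$ and $\Phi\leq C\|x\|^2$, it follows from \eqref{Phidot} that, for small $\delta$,
\[
\dot\Phi\geq c\delta\mu\Phi\qquad\text{whenever }\Phi>0\text{ and }\|x\|\leq r .
\]

Suppose that $\|x(t_1)\|<r$ and $\Phi(t_1)>0$. Because $\int\mu\,dt=\infty$ and $\Phi\leq C\|x\|^2$, there is a first time at which $\|x\|=r$, and $\Phi>0$ at that time. By \eqref{Hx}, \eqref{gdiff} and Lemma~\ref{leV},
\[
c\sqrt\delta\,r\leq\|Hx\|\leq\|g(Y)\|+\|g(Y')\|+Cr^2\leq C\delta^3r .
\]
This is impossible for small $\delta$. Hence two points of $Z$ with $\|x(t_1)\|<r$ always have $\Phi(t_1)\leq0$.

\emph{Measure of $Z$.} Fix $(E,z)\in Z$, and let $x_*$ be the vector of Lemma~\ref{leV} at $Y(t_1)$. Consider the states
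\[
E'=\exp(sp^{\times})E,\qquad z'=z+s\zeta,
\]
with $\|p-x_*\|<\delta$, $\|\zeta\|<1$ and $0<s<s_0$. If such a state lies in $Z$, then $\Delta\leq Cs$, and \eqref{diff} and \eqref{YE} give
\[
x=s\big(x_*+O(\delta+s)\big),\qquad\|n\|\leq Cs .
\]
Thus $\Phi(t_1)\geq s^2(c-C\delta-Cs)$. For small $\delta$ and $s_0$ this is positive and $\|x\|<r$, which has just been excluded. We now fix $\delta$.

So $Z$ misses a truncated open cone, in local coordinates, with vertex at any given point of $Z$. It therefore has no density points, and by Lebesgue's density theorem it has measure zero.

\subsection{Global behavior}
We claim that, for small $\theta$, every solution eventually satisfies $\dist(Y,\mathcal{C})\leq\rho$. Consider a solution after it has entered $\Omega$, and use the time $s=\int\mu\,dt$, which tends to infinity. By \eqref{normal} and \eqref{small}, there are constants $c_1,C_1>0$ with
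\[
\frac{dV}{ds}\leq-2c_1\|g(Y)\|^2+C_1\theta,\qquad\Big\|\frac{dY}{ds}\Big\|\leq C_1 .
\]
Let $\mathcal{A}_{\theta}=\{Y\mid c_1\|g(Y)\|^2\leq C_1\theta\}$. Outside $\mathcal{A}_{\theta}$,
\[
\frac{dV}{ds}\leq-c_1\|g(Y)\|^2\leq-C_1\theta .
\]
Let $\kappa$ be the largest distance from a point of $V(\mathcal{A}_{\theta})$ to the finite set $V(\mathcal{C})$. By compactness, $\kappa\to0$ as $\theta\to0$. For small $\theta$, the closed intervals of radius $\kappa$ around the points of $V(\mathcal{C})$ are disjoint. Outside these intervals $V$ decreases at a uniform rate. So $V$ cannot leave an interval upward, and it cannot stay outside the intervals forever. It therefore remains in one interval from some time on.

Suppose that $\dist(Y,\mathcal{C})>\rho$ at a later time. Then $\dist(Y,\mathcal{C})\geq\rho/2$ during the next $\rho/(2C_1)$ units of $s$. Let $g_{\min}>0$ be the minimum of $\|g\|$ on $\{\dist(\cdot,\mathcal{C})\geq\rho/2\}$. For small $\theta$ this set is disjoint from $\mathcal{A}_{\theta}$, so $V$ drops by at least $c_1g_{\min}^2\rho/(2C_1)$. This exceeds $2\kappa$ for small $\theta$, which is a contradiction. The claim follows, and we now fix $\theta$ and $T$.

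Since $\rho<1$, the $\rho$-neighborhoods of $I$ and of $\mathcal{C}^u$ are disjoint. Each solution thus eventually stays in one of them. If it stays near $\mathcal{C}^u$, then its state lies in the set $Z$ for some integer $t_1\geq t_0$. The flow from time $0$ to time $t_1$ is a diffeomorphism onto its image, so these initial conditions form a countable union of null sets. Every other solution is in $\Omega$ with $\|Y(t_1)-I\|\leq\rho\leq r_0$ for all large $t_1$, and hence satisfies \eqref{est}. This proves item 2.

\section{Proof of Theorems~\ref{thConst} and~\ref{thUniv}}\label{apThm}

We have $\|R_i-R_0\|=\|E_i-I\|$ and $\omega_i-\omega_0=\mu E_i^{\top}z_i+(E_i^{\top}-I)\omega_0$. Hence $\mathrm{err}\leq C\varepsilon$ whenever $\mu\leq1$.

\emph{Theorem~\ref{thConst}, item 1.} Take $\gamma_*=T/\theta$ and $\eta_*=\theta$. Then \eqref{cond} holds for large $t$. Let $\eta_{\infty}>\limsup\eta$. For large $t_1$, the function
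\[
\bar\eta(t)=\eta_{\infty}+\exp(-\lambda\mu(t-t_1))
\]
is admissible in \eqref{est}, and $\bar\eta(t_1)\geq1$. Item 2 of Proposition~\ref{prMain} gives $\limsup\varepsilon\leq C_0(1+C_0)\eta_{\infty}$ outside a null set that does not depend on $\eta_{\infty}$. Let $\eta_{\infty}$ decrease to $\limsup\eta$.

\emph{Theorem~\ref{thConst}, item 2.} The errors of \eqref{obs} satisfy
\[
\dot{\tilde\omega}=-L\tilde\omega+\tilde\sigma,\qquad\dot{\tilde\sigma}=(I_N\otimes P-L\otimes I_3)\tilde\sigma .
\]
This system is Hurwitz, because $-L$ is Hurwitz and no eigenvalue of $P$ has positive real part. It does not involve the states of the bodies. Thus $\eta\to0$, and item 1 gives the attraction.

For stability, let $\epsilon>0$ be the value of $\varepsilon+\|\tilde\omega\|+\|\tilde\sigma\|$ at an arbitrary time $t_1$. There are $C'\geq1$ and $\alpha\in(0,\lambda\mu]$, independent of $t_1$, such that for $\epsilon\leq1$
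\[
\eta(t)\leq\bar\eta(t):=C'\epsilon\exp(-\alpha(t-t_1)),\qquad t\geq t_1 .
\]
For small $\epsilon$, \eqref{cond} holds with $t_0=t_1$, and $\varepsilon(t_1)\leq\varepsilon_0$. Item 1 of Proposition~\ref{prMain} gives $\varepsilon(t)\leq2C_0\bar\eta(t)$. This is local exponential stability, uniformly in $t_1$.

\emph{Theorem~\ref{thUniv}.} Here the constants may depend on the initial state and on the $u_i$. The errors $\tilde\omega_i=\hat\omega_i-\omega_0$ satisfy $\dot{\tilde\omega}_i=-k(L\tilde\omega)_i-\sigma_0$. For $U=\tilde\omega^{\top}D\tilde\omega$, Lemma~\ref{leD} gives $\dot U\leq-ckU+C/k$. Hence
\[
\frac{d}{dt}(k^2U)\leq-\Big(ck-\frac{2\dot k}{k}\Big)k^2U+Ck,
\]
so $k^2U$ is bounded and $\tilde\omega=O(1/k)$.

In case (b), the difference $\tilde\Xi_i=\Xi_i-\Xi$ satisfies
\[
\dot{\tilde\Xi}_i=-\tilde\Xi_i\omega_0\omega_0^{\top}-(\tilde\Xi_i+\Xi)(\hat\omega_i\hat\omega_i^{\top}-\omega_0\omega_0^{\top}).
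\]
This is a uniformly exponentially stable linear system with a vanishing perturbation of its coefficients and an input of order $1/k$. Since $k$ is a power of $1+t$, variation of constants gives $\tilde\Xi_i=O(1/k)$. In both cases $h_i-h=O(1/k)$, and so $\eta\leq C'/\gamma$ for some $C'>0$.

Now $\mu=(1+t)^{\alpha_1-\alpha_2}$, with an exponent in $(-1,0)$. Thus $\mu\to0$, $(1+t)\mu\to\infty$ and $\int\mu\,dt=\infty$. For large $t$, the conditions \eqref{cond} hold and $\bar\eta=C'/\gamma$ satisfies $\dot{\bar\eta}\geq-\lambda\mu\bar\eta$. Proposition~\ref{prMain} gives $\varepsilon=O(1/\gamma)$ for almost all initial conditions, which proves item 1.

For these solutions $\gamma(\omega_i-\hat\omega_i)$ is bounded. So is $k\sum_ja_{ij}y_{ij}=\gamma E_i^{\top}(Lz)_i$. Since $u_i$ and $h_i$ are bounded, item 2 follows from \eqref{law}.

\section{Proof of Theorem~\ref{thNec} and Corollary~\ref{coIff}}\label{apNec}

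\emph{Theorem~\ref{thNec}.} We choose a nonempty set $\mathcal{U}$ of followers and a compact group $\mathcal{Q}$ of rotations as follows.
\begin{itemize}
\item If the graph is not rooted, let $\mathcal{U}$ be the set of followers that cannot be reached from the leader, and let $\mathcal{Q}=\SO$. All neighbors of agents in $\mathcal{U}$ belong to $\mathcal{U}$.
\item Otherwise $\omega_0(t)$ is always parallel to a fixed unit vector $p$, and $R_0(t)p$ is constant. Let $\mathcal{U}$ consist of all followers, and let $\mathcal{Q}$ be the group of rotations about $R_0p$. Then $Q^{\top}R_0\omega_0=R_0\omega_0$ for $Q\in\mathcal{Q}$.
\end{itemize}
In both cases the agents in $\mathcal{U}$ form a closed subsystem. Replacing $R_i$ by $QR_i$ for all $i\in\mathcal{U}$, with $Q\in\mathcal{Q}$, leaves their measurements \eqref{meas} unchanged. It therefore maps solutions to solutions with the same controller states.

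Let $\mathcal{S}$ be the Borel set of initial conditions of this subsystem for which $R_i-R_0\to0$ for all $i\in\mathcal{U}$. If $R_i-R_0\to0$, then $\|QR_i-R_0\|\to\|Q-I\|$. Hence each orbit of $\mathcal{Q}$ meets $\mathcal{S}$ in at most one point. The action is free and preserves the measure $\mathfrak{m}$ on initial conditions, and a single point has zero Haar measure in $\mathcal{Q}$. By Tonelli's theorem,
\[
\mathfrak{m}(\mathcal{S})=\int\!\!\int_{\mathcal{Q}}\mathbf{1}_{\mathcal{S}}(Q\cdot X)\,dQ\,d\mathfrak{m}(X)=0 .
\]
The synchronizing initial conditions of the whole network lie in the product of $\mathcal{S}$ with the state space of the remaining followers, which is a null set.

\emph{Corollary~\ref{coIff}.} Item 3 implies item 1, and item 1 implies item 2 by Theorem~\ref{thNec}. Suppose that item 2 holds. An almost periodic function is bounded and has a mean that is uniform in the starting time, and a nonnegative one with zero mean vanishes identically \cite{Cord}. So $\omega_0\omega_0^{\top}$ has a uniform mean $A$, and $p^{\top}\omega_0\equiv0$ for every $p\in\ker A$. If $A$ had rank at most one, then $\omega_0$ would be confined to a line through the origin. Hence case (a) of Assumption~\ref{asLeader} holds, and Theorem~\ref{thUniv} gives item 3.

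\end{document}
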